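\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\ci}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\cd}{\,|\,}
\newcommand{\an}{\mathrm{an}}
\newcommand{\sk}{\mathrm{sk}}
\newcommand{\cL}{\mathcal{L}}

\title{A Node Deletion Proof of the Consistency Conditions\\
for Localised Natural Causal Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Teh, Sadeghi and Soo determined exactly when localised natural structure
learning (LoNS) algorithms are consistent. We give a short proof of their
theorem that starts from the definition of d-separation and assumes no
earlier result. The existing proofs leave the main difficulty to the
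Verma--Pearl characterisation of Markov equivalence. We resolve that
difficulty in a single step: take a minimal set of nodes witnessing a
d-connection in one graph, and observe that if it failed in the other graph,
one of its nodes could be deleted. The consistency theorem then follows in a
paragraph.
\end{abstract}

\section{Introduction}\label{sec:intro}

Constraint-based causal discovery tries to reconstruct a directed acyclic
graph, up to Markov equivalence, from the conditional independencies of a
distribution. Its classical guarantees assume faithfulness. To weaken this
assumption, \citet{SS} introduced natural structure learning algorithms.
\citet{TSS} enlarged this family to the LoNS algorithms, and their main
theorem gives three conditions that together are necessary and sufficient for
consistency. The same authors later recovered the theorem from a general
framework \citep{TSSframe}, which is the shortest derivation known to us.

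Both derivations have a logical part and a graphical part. The logical part
rearranges definitions. The graphical part is quoted: two graphs are Markov
equivalent exactly when their skeletons and unshielded colliders agree
\citep{VP90,Fryd}. This is where the work lies, and it cannot be bypassed,
because the consistency theorem in turn implies the harder half of that
characterisation (Remark~\ref{rem:contains}). The familiar proofs of this half
use a case analysis of minimal open paths \citep{VP92}, or turn one graph into
the other by a sequence of edge reversals, each of which must be shown to
preserve separations \citep{KBS}.

This note has two aims: 1.) to replace those arguments by the deletion of one
node (Proposition~\ref{prop:delete}); 2.) to obtain from this a complete proof
of the consistency theorem. The closest earlier work is that of \citet{KBS},
from whom we take an observation about childless nodes. We also use, and
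reprove, the moralisation criterion of \citet{LDLL}.

Section~\ref{sec:bg} fixes the definitions, Section~\ref{sec:theory} states
the results, and Section~\ref{sec:comp} compares the argument with earlier
ones. The proofs are collected in the supplementary material.

\section{Background}\label{sec:bg}

\subsection{Graphs}

Throughout, $G$, $H$ and $G_0$ are directed acyclic graphs (DAGs) on a finite
set $V$. We write $\an_G(C)$ for the set of nodes outside $C$ that have a
directed path into $C$. Paths have no repeated nodes. An interior node of a
path is \emph{head-to-head} if both of its edges on the path point into it.

\begin{defn}[d-separation]
A path is \emph{open} given $C$ if its head-to-head nodes lie in
$C\cup\an_G(C)$ and its other nodes lie outside $C$. For disjoint
$A,B,C\subseteq V$, we write $A\perp_G B\cd C$ if no path from $A$ to $B$ is
open given $C$. DAGs with the same separations are \emph{Markov equivalent},
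and $[G]$ denotes the equivalence class of $G$.
\end{defn}

The \emph{skeleton} $\sk(G)$ is the undirected graph underlying $G$. A
\emph{v-configuration} $i\sim k\sim j$ is a path on three nodes whose ends are
not adjacent. It is a \emph{collider} if $i\to k\leftarrow j$, and a
\emph{non-collider} otherwise; thus colliders are always unshielded. The
\emph{pattern} of $G$ is its skeleton together with its set of colliders.

For $W\subseteq V$, the \emph{moral graph} $M_G(W)$ is the undirected graph on
$W$ that joins two nodes when they are adjacent in $G$ or have a common child
in $W$.

\subsection{Localised Natural Structure Learning Algorithms}

The notions in this subsection are those used by \citet{TSS}. Let $P$ be the
distribution of a random vector indexed by $V$, and let $\ci$ denote
conditional independence under $P$. We call $P$ \emph{Markovian} to $G$ if
$A\perp_G B\cd C$ always implies $A\ci B\cd C$. The undirected graph $\sk(P)$
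joins $i$ and $j$ when $i\ci j\cd C$ holds for no
$C\subseteq V\setminus\{i,j\}$. We call $P$ \emph{adjacency faithful} with
respect to (wrt) $G$ if every edge of $\sk(G)$ is an edge of $\sk(P)$.

For a v-configuration $i\sim k\sim j$, consider the statements
\begin{align}
 &i\ci j\cd C\ \Rightarrow\ i\ci j\cd C\cup\{k\}
   &&\text{for every } C\subseteq V\setminus\{i,j,k\},\label{eq:up}\\
 &i\ci j\cd C
   &&\text{for some } C\subseteq V\setminus\{i,j,k\}.\label{eq:col}
\end{align}

\begin{defn}[LoNS algorithm]\label{def:lons}
$P$ is \emph{V-OUS} (V-ordered upward stable) wrt $G$ if \eqref{eq:up} holds
at every non-collider of $G$, and \emph{collider-stable} wrt $G$ if
\eqref{eq:col} holds at every collider of $G$. Let $\cL(P)$ be the set of DAGs
with skeleton $\sk(P)$ wrt which $P$ has both properties. A \emph{LoNS
algorithm} is one whose output on input $P$ is a member of $\cL(P)$.
\end{defn}

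\begin{defn}[Modified V-stability]\label{def:mod}
The \emph{orientation rule} labels a v-configuration $i\sim k\sim j$ of
$\sk(P)$
\begin{enumerate}
 \item a collider, if for some $C\subseteq V\setminus\{i,j,k\}$ the statement
 $i\ci j\cd C$ holds and $i\ci j\cd C\cup\{k\}$ fails;
 \item a non-collider, if every $C\subseteq V\setminus\{i,j\}$ with
 $i\ci j\cd C$ contains $k$.
\end{enumerate}
A DAG \emph{satisfies the rule} if it has skeleton $\sk(P)$ and agrees with
every label given. $P$ is \emph{modified V-stable} if all DAGs that satisfy
the rule have the same colliders.
\end{defn}

Let $G_0$ be the true causal graph. LoNS algorithms are \emph{consistent} if
they return a DAG on input $P$, and every DAG they can return is Markov
equivalent to $G_0$. Definition~\ref{def:lons} lets an algorithm select any
member of $\cL(P)$, so consistency means
\begin{equation}\label{eq:cons}
 \emptyset\neq\cL(P)\subseteq[G_0].
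\end{equation}
The existence of an output is implicit in \citet{TSS}, whose proof of
necessity starts from one.

\section{Theory and Methods}\label{sec:theory}

\subsection{Witnesses}

Fix disjoint $A,B,C\subseteq V$, and put $S=A\cup B\cup C$. We certify a
d-connection by a set of nodes instead of a path.

\begin{defn}[Witness]
A set $W$ with $S\subseteq W\subseteq V$ is a \emph{witness} for $G$ if:
\begin{enumerate}
 \item[(W1)] every node of $W\setminus S$ has a $G$-child in $W$;
 \item[(W2)] $M_G(W)$ contains a path from $A$ to $B$ that avoids $C$.
\end{enumerate}
\end{defn}

The following is a form of the criterion of \citet{LDLL}.

\begin{prop}[Moralisation]\label{prop:moral}
$G$ has a path from $A$ to $B$ that is open given $C$ if and only if there is
a witness for $G$.
\end{prop}

The next statement is the key step.

\begin{prop}[Minimal witnesses transfer]\label{prop:delete}
If $G$ and $H$ have the same pattern, then every inclusion-minimal witness for
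$G$ is a witness for $H$.
\end{prop}

\begin{example}\label{ex}
Let $G$ have the edges $1\to3\leftarrow2$, $1\to4\leftarrow2$ and $3\to4$.
Reversing $3\to4$ gives a DAG $H$ with the same pattern. Take $A=\{1\}$,
$B=\{2\}$ and $C=\{4\}$. Then $1\to3\leftarrow2$ is a shortest open path in
$G$, yet it is not open in $H$. Likewise $\{1,2,3,4\}$ is a witness for $G$
but not for $H$, in which $3$ has no child. However, $4$ can replace $3$ as
the common child of $1$ and $2$. Deleting $3$ leaves $\{1,2,4\}$, a witness
for both graphs.
\end{example}

\subsection{Consistency of LoNS Algorithms}

Two classical facts now follow quickly.

\begin{prop}[Separations and patterns]\label{prop:pattern}\leavevmode
\begin{enumerate}
 \item If $i$ and $j$ are not adjacent in $G$, then
 $i\perp_G j\cd\an_G(\{i,j\})$.
 \item $G$ and $H$ are Markov equivalent if and only if they have the same
 pattern.
\end{enumerate}
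\end{prop}

From these we obtain Theorem~1 of \citet{TSS} in full. The Markov property is
a standing assumption of that paper.

\begin{theorem}[Exact consistency conditions]\label{thm}
Let $P$ be Markovian to $G_0$. Consistency of LoNS algorithms is equivalent to
the conjunction of the following conditions:
\begin{enumerate}
 \item adjacency faithfulness of $P$ wrt $G_0$;
 \item V-OUS and collider-stability of $P$ wrt $G_0$;
 \item modified V-stability of $P$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:contains}
Theorem~\ref{thm} contains the ``if'' half of
Proposition~\ref{prop:pattern}(2). Every DAG $G_0$ has a faithful distribution
$P$, that is, one whose conditional independencies are exactly the separations
of $G_0$ \citep{Meek}. For this $P$ we have $\sk(P)=\sk(G_0)$, and by
\eqref{eq:sep} below the rule labels every v-configuration as in $G_0$. So
Conditions 1--3 hold, and $\cL(P)$ consists of all DAGs with the pattern of
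$G_0$. The theorem then says that they are all Markov equivalent to $G_0$.
\end{remark}

\section{Theoretical Comparisons}\label{sec:comp}

\subsection{Comparison to Earlier Proofs of the Consistency Theorem}

\citet{TSS} first characterise the orientation rule by cases (their
Proposition~3), reformulate modified V-stability (their Remark~4), and show
invariance under Markov equivalence (their Proposition~10). They then treat
sufficiency, and the necessity of each condition, separately. The
characterisation of Markov equivalence and a result of \citet{RZS} on
skeletons are quoted.

\citet[Theorem~1 and Example~2]{TSSframe} shorten this by considering the set
of all possible outputs. Our last paragraph uses the same idea, in the form of
the identity $\cL(P)=[G_0]$, and we claim no novelty for it. To reach
Theorem~\ref{thm}, their framework still needs the reformulation and the
invariance just mentioned, and through them the characterisation of Markov
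equivalence. Written out in full, either proof therefore includes a proof of
that characterisation. This is the part that we simplify.

\subsection{Comparison to Earlier Proofs of Markov Equivalence}

\citet{VP92} transfer an open path from one DAG to the other. As
Example~\ref{ex} shows, a shortest path need not transfer. Their path is
subject to more than one minimality condition, and the directed paths from its
head-to-head nodes to $C$ need a further case analysis. In our proof the local
condition (W1) stands in for all these directed paths, so none of them has to
be traced in the second graph.

The other standard route is through reversals of covered edges \citep{Chick}.
In the version of \citet{KBS}, one shows that a single reversal preserves all
separations (their Lemma~4.1), and then builds a sequence of reversals by
induction on the number of nodes (their Lemma~4.2). Along the way they observe
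that if $k$ is childless in $H$, then in $G$ the parents of $k$ are parents of
a child of $k$. The proof of Proposition~\ref{prop:delete} uses this
observation. What is new, to our knowledge, is that applying it once to a
minimal witness finishes the proof. No child has to be specially chosen, no
edge is shown to be covered, no intermediate DAG is built, and the lemma on
single reversals is not needed.

Moral graphs have been used to study Markov equivalence since \citet{Fryd}. It
is standard that the pattern determines them, and that the neighbours of a
childless node in a moral graph are pairwise joined; for the latter see, for
example, \citet{LKA}.

\section{Conclusion and Future Work}

The exact consistency conditions for LoNS algorithms rest on one graphical
fact: a minimal witness transfers between DAGs with the same pattern. Its
proof takes one extremal choice and one deletion. Characterisations of Markov
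equivalence are also known for much larger classes of mixed graphs \citep{MS},
and we leave open whether a deletion argument can shorten their proofs.

\newpage
\appendix
\begin{center}\Large\bfseries Supplementary Material\end{center}

\section{Proofs}

No result from the literature is assumed below.

\begin{proof}[Proof of Proposition~\ref{prop:moral}]
\textbf{If:} Let $W$ be a witness, and take a shortest path as in (W2). It has
no chord in $M_G(W)$. Between any two consecutive nodes that are not adjacent
in $G$, insert a common child from $W$. No node is repeated, since an inserted
node that was already on the path, or was inserted twice, would give a chord.
So $G$ has a path from $A$ to $B$ inside $W$ on which every node from $C$ is
head-to-head. Let $\pi$ be such a path with the fewest head-to-head nodes.

If $\pi$ is not open, it has a head-to-head node $k\notin C\cup\an_G(C)$. By
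(W1) and acyclicity, a directed path $\rho$ inside $W$, possibly of length
zero, leads from $k$ to $S$. It avoids $C$, so it ends in $A\cup B$, and by
symmetry we may assume in $B$. Follow $\pi$ from $A$ until it first meets
$\rho$, and then follow $\rho$. This gives a path of the same kind with fewer
head-to-head nodes, a contradiction.

\textbf{Only if:} The set $W=S\cup\an_G(S)$ satisfies (W1). It contains every
node of an open path, because following the arrows along the path leads to an
endpoint or to a head-to-head node. Skipping the head-to-head nodes, no two of
which are consecutive, gives the path required in (W2).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:delete}]
Let $W$ be a minimal witness for $G$. Two non-adjacent nodes and a common
child form a collider, so $M_G(W)=M_H(W)$, and (W2) holds for $H$. Suppose
that (W1) fails for $H$, so that some $k\in W\setminus S$ has no $H$-child in
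$W$. We show that $W\setminus\{k\}$ is a witness for $G$, contradicting
minimality.

Let $c\in W$ be a $G$-child of $k$, and let $p\in W$ be any $G$-parent of $k$.
Then
\[
 p\to k\to c\ \text{ in } G,\qquad p\to k\leftarrow c\ \text{ in } H.
\]
The colliders of $G$ and $H$ agree, so $p$ and $c$ are adjacent, and
acyclicity forces $p\to c$ in $G$. Thus $c$ can replace $k$ wherever $k$
serves as a child or a common child in $G$. Hence $W\setminus\{k\}$ satisfies
(W1), and $M_G(W\setminus\{k\})$ is $M_G(W)$ with the node $k$ removed.

The neighbours of $k$ in $M_G(W)=M_H(W)$ are its $H$-parents in $W$, and these
are pairwise joined. So a path as in (W2) can skip $k$, and $W\setminus\{k\}$
satisfies (W2) as well.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pattern}]\leavevmode
\begin{enumerate}
\item Take $A=\{i\}$, $B=\{j\}$ and $C=\an_G(\{i,j\})$. By (W1) and
acyclicity, a witness would lie in $S\cup\an_G(S)=S$, so the path in (W2)
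would be a single edge from $i$ to $j$. Then $i$ and $j$ would have a common
child in $\an_G(\{i,j\})$, giving a directed cycle. So there is no witness,
and Proposition~\ref{prop:moral} gives the separation.

\item \textbf{If:} By Propositions~\ref{prop:moral} and~\ref{prop:delete},
every separation that fails in $G$ fails in $H$. The converse holds by
symmetry.

\textbf{Only if:} An edge is an open path, so by part~1 two nodes are adjacent
exactly when no set separates them. For a v-configuration $i\sim k\sim j$, any
set $C$ separating $i$ and $j$ must block this path, so
\begin{equation}\label{eq:sep}
 i\sim k\sim j\text{ is a collider}\iff k\notin C.
\end{equation}
Hence the separations determine the pattern.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
By the Markov property and Proposition~\ref{prop:pattern}(1), every edge of
$\sk(P)$ is an edge of $\sk(G_0)$. Condition~1 is the reverse inclusion, so
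Conditions~1 and~2 together say that $G_0\in\cL(P)$. The orientation rule
demands a collider exactly where \eqref{eq:up} fails, and a non-collider
exactly where \eqref{eq:col} fails. By contraposition, the DAGs that satisfy
it are the members of $\cL(P)$, so Condition~3 says that these all have the
same pattern. Finally, membership of $\cL(P)$ depends only on the pattern, and
by Proposition~\ref{prop:pattern}(2) the DAGs with the pattern of $G_0$ form
the class $[G_0]$. Therefore
\[
 \text{Conditions 1--3}\iff\cL(P)=[G_0]
 \iff\emptyset\neq\cL(P)\subseteq[G_0],
\]
and the last statement is consistency, by \eqref{eq:cons}.
\end{proof}

\end{document}
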